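\documentclass[a4paper,11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,boxedminipage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\E}{\mathcal{E}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\title{How fast may a surge price fall? Global recovery of\\ heterogeneous populations under affine admission delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lowering a surge price during a burst of price-insensitive demand protects the other users of a shared resource, but the system must still recover when the burst ends. For the fluid model of King et al.\ we determine how fast the price may fall when the mean admission delay $u$ is affine in the queue lengths. Suppose that the dropout rates have price elasticity at most $\varepsilon$, and that the price $P(u)$ makes $u^{1/\varepsilon}P(u)$ nondecreasing. Under a natural load condition, the equilibrium set is then globally asymptotically stable and the limiting admitted flows are unique. This holds for any number of user classes, on any network of resources, and for all gains. For one resource whose price is not lowered before the server saturates, the price condition is also necessary for the recovery of all such populations. In overload, the flows through overloaded resources converge to a penalized proportionally fair allocation. For one resource with a linear or exponential admission rate and a nondecreasing price, we prove global convergence for arbitrary nondecreasing sensitivities, under the corresponding load condition.
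\end{abstract}

\section{Introduction}

A surge price controls congestion by persuading some waiting users to leave. If part of the demand ignores the price, the others do all of the leaving. King, Wirth, Hamedmoghadam, Cassandras and Shorten \cite{king}, building on an idea from congestion control \cite{budzisz}, proposed a price that first rises and then falls as the service queue grows. Price-sensitive users are then charged little during a burst of insensitive demand. The risk is that the low price keeps the system congested after the burst has gone. The operator cannot see who is waiting, so recovery should not depend on the composition of the population.

The existing guarantees do not reach this far. For one responsive class and a capped admission policy, \cite[Section 3]{king} proves convergence by planar methods. For several classes, \cite[Section 4]{king} proves local stability, and convergence to a compact invariant set of measure zero whose dynamics are not determined. Both global results place the cap between two levels that depend on the arrival rates and sensitivities. Chen et al.\ \cite{chen} treat an unknown mixture of classes with control barrier functions. Their guarantee is that capacity and fairness constraints hold as long as an online optimization problem is feasible.

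We ask which prices give recovery for \emph{every} population. There is a simple obstruction. A longer queue gives each user more time to drop out, whereas a lower price gives less reason to do so. If the second effect is ever the stronger at full service capacity, a congested stable equilibrium can appear. Our main result is that, when the admission delay $u$ is affine in the queue lengths, this is the only obstruction. It is enough that the fraction of each class which would be admitted at a frozen delay does not increase with that delay. Then no mixture of classes, choice of gains or network topology can sustain a bounded oscillation. For dropout rates of price elasticity at most $\varepsilon$, the price may thus fall like $u^{-1/\varepsilon}$, and no faster.

The proof rests on a dissipation identity for one user class (Lemma~\ref{lem:key}), which pairs the derivative of the delay with the derivative of the admitted flow. Pairing derivatives in this way is the idea of $\delta$-passivity from population games \cite{fox,arcak}. The difficulty here is that congestion enlarges the backlog of some classes and shrinks that of others. We overcome it with a storage function in the variable backlog/delay$^2$. The closest earlier results we know concern flow control, where backlog and delay correspond to window size and round-trip time. Global stability on general networks without feedback delay is known for rate-based algorithms \cite{kelly,wen} and for particular window laws \cite{mo,wang}. The FAST TCP model of \cite{wang} has essentially the form \eqref{eq:net} below with affine $\phi_i$, whereas we need arbitrary nondecreasing $\phi_i$.

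Section~\ref{sec:model} sets up the model. Section~\ref{sec:single} studies one class and gives the dissipation identity and the obstruction. Section~\ref{sec:multi} proves the main result, and Section~\ref{sec:interp} applies it to an explicit price. Section~\ref{sec:finite} treats nondecreasing prices under other admission rates, including the linear one used in \cite{king}.

\section{The pricing model}\label{sec:model}

The model of \cite{king} is
\begin{equation}\label{eq:one}
\dot R_i=K_i-f_i(p(q))R_i-\alpha(q)R_i,\qquad
\dot q=\alpha(q)\sum_{i=1}^nR_i-\mu(q).
\end{equation}
Class $i$ has backlog $R_i$, constant arrival rate $K_i\ge0$ and sensitivity function $f_i$. The service queue $q$ determines the price $p$, the admission rate $\alpha$ and the service rate $\mu$. We extend the model to $m$ resources with queues $q_j$. An admitted user of class $i$ brings work $A_{ji}\geq0$ to resource $j$, and no column of $A$ is zero.

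\subsection{The admission and service rate functions}

Class $i$ is admitted at rate $1/u_i$ per waiting user. Its \emph{admission delay} and \emph{admitted flow} are
\begin{equation}\label{eq:delay}
u_i=d_i+\sum_{j=1}^mA_{ji}\gamma_jq_j,\qquad a_i=\frac{R_i}{u_i},
\end{equation}
with arbitrary constants $d_i,\gamma_j>0$. Each service rate $\mu_j$ is locally Lipschitz and nondecreasing, with $\mu_j(0)=0$ and $\mu_j^*:=\sup\mu_j\in(0,\infty)$. The example used in \cite{king} is
\begin{equation}\label{eq:mu}
\mu(q)=\mu^*\min\{q/q_c,1\}.
\end{equation}

\subsection{The pricing and sensitivity functions}

Class $i$ is quoted the price $P_i(u_i)$, where $P_i:[d_i,\infty)\to\R_+$ is locally Lipschitz. Classes that request the same resources may be given the same $d_i$ and $P_i$, so the operator need not tell them apart. Each $f_i:\R_+\to\R_+$ is continuously differentiable and nondecreasing; $f_i=0$ describes an insensitive class. With
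\[
\phi_i(u):=1+u\,f_i(P_i(u)),
\]
the dynamics are
\begin{equation}\label{eq:net}
\dot R_i=K_i-\phi_i(u_i)\,a_i,\qquad \dot q_j=(Aa)_j-\mu_j(q_j).
\end{equation}
For $m=1$, $A=(1,\dots,1)$ and common $d$ and $P$, this is \eqref{eq:one} with $\alpha(q)=1/(d+\gamma q)$ and $p(q)=P(d+\gamma q)$. The state space $\R_+^{n+m}$ is forward invariant. Solutions exist for all $t\ge0$ because $\dot R_i\le K_i$ and $a_i\le R_i/d_i$.

At a frozen delay $u$, the fraction $1/\phi_i(u)$ of class $i$ is eventually admitted. Our structural hypothesis is that congestion does not increase this fraction.

\begin{assumption}\label{ass}
Each $\phi_i$ is nondecreasing. We write $\phi_i^\infty:=\sup\phi_i\in[1,\infty]$.
\end{assumption}

We say that $f$ has \emph{elasticity at most} $\varepsilon\in(0,\infty)$ if $xf'(x)\le\varepsilon f(x)$ for all $x$. The value $\varepsilon=\infty$ means no restriction, and $1/\infty:=0$. All concave sensitivities, including the affine ones of \cite{king,chen}, have elasticity at most $1$.

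\begin{lemma}\label{lem:elastic}
If each $f_i$ has elasticity at most $\varepsilon$ and each $u^{1/\varepsilon}P_i(u)$ is nondecreasing, then Assumption~\ref{ass} holds.
\end{lemma}

\begin{proof}
Let $u<u'$, $x=P_i(u)$ and $x'=P_i(u')$. If $x'\ge x$, clearly $u'f_i(x')\ge uf_i(x)$. Otherwise $\varepsilon<\infty$ and $0<x'<x$. Since $x^{-\varepsilon}f_i(x)$ is nonincreasing, $u'f_i(x')\ge u'(x'/x)^\varepsilon f_i(x)\ge uf_i(x)$.
\end{proof}

\section{A single user class}\label{sec:single}

\subsection{A dissipation identity}

We drop the index $i$ and regard the delay as an input. Let $\phi\ge1$ be continuous and nondecreasing, extended to $[0,d]$ by the value $\phi(d)$. Let $u(t)>0$ be continuously differentiable, and let
\[
\dot R=K-\phi(u)a,\qquad a=R/u,\qquad z:=R/u^2 .
\]
If $K>0$, we take $R>0$ and let $\xi=\xi(z)$ be the unique solution of $z\xi\phi(\xi)=K$. It depends continuously on $z$. If $K=0$, we allow $R\ge0$ and set $\xi=0$. Define
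\begin{equation}\label{eq:H}
H(z,u):=\int_\xi^u\Big(z\phi(s)-\frac Ks\Big)\dx s,\qquad
\Delta:=\int_\xi^u\phi(s)\dx s,\qquad
\Gamma:=u\phi(u)-\xi\phi(\xi).
\end{equation}

\begin{lemma}\label{lem:key}
We have $H\ge0$, with equality exactly when $\dot R=0$. Moreover,
\begin{equation}\label{eq:key}
\dot H+\dot u\,\dot a=-D,\qquad
D:=\frac z{u^2}\Big[(u\dot u+\Delta)^2+\Delta(\Gamma-\Delta)\Big]\ge0,
\end{equation}
and $D=0$ implies $\dot a=0$.
\end{lemma}

\begin{proof}
The definition of $\xi$ gives $\dot R=K-zu\phi(u)=-z\Gamma$. For $z>0$ the integrand of $H$ has the sign of $s-\xi$, and $\Gamma$ has the sign of $u-\xi$. For $z=0$ both $H$ and $\dot R$ vanish. This proves the first claim.

Next, $\partial_zH=\Delta$. This is immediate for $K=0$. For $K>0$, the lower limit $\xi(z)$ maximizes the integral defining $H$. Hence $H(z',u)-H(z,u)$ lies between $(z'-z)\Delta(z,u)$ and $(z'-z)\Delta(z',u)$, and $\Delta$ is continuous. Also $\partial_uH=z\phi(u)-K/u=-\dot R/u$. Using
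\[
\dot a=\frac{\dot R}u-z\dot u=-\frac zu(\Gamma+u\dot u),\qquad
\dot z=-\frac z{u^2}(\Gamma+2u\dot u),
\]
we obtain
\[
\dot H+\dot u\dot a=\Delta\dot z-z\dot u^2
=-\frac z{u^2}\big[\Delta\Gamma+2\Delta u\dot u+u^2\dot u^2\big]=-D .
\]
Integration by parts gives $\Gamma-\Delta=\int_\xi^us\dx\phi(s)$, so $\Delta(\Gamma-\Delta)\ge0$ and $D\geq0$.

Finally, let $D=0$. If $z=0$, then $\dot a=0$. If $z>0$, then $u\dot u=-\Delta$ and $\Gamma=\Delta$; note that $\Delta=0$ forces $u=\xi$ and hence $\Gamma=0$. Thus $\Gamma+u\dot u=0$, and again $\dot a=0$.
\end{proof}

\subsection{Prices that fall too fast}

The obstruction to recovery does not depend on the delay being affine.

\begin{proposition}\label{prop:trap}
Consider \eqref{eq:one} with \eqref{eq:mu}. Let $\alpha$ be positive, nonincreasing and $C^1$ on $[0,q_{\max})$, with $\alpha(q)\to0$ as $q\to q_{\max}\le\infty$. Let $p\geq0$ be continuous and piecewise $C^1$. Suppose that $p\,\alpha^{-1/\varepsilon}$ is larger at $q_1$ than at $q_2$, for some $q_c\le q_1<q_2<q_{\max}$. Then there is a single class, with elasticity at most $\varepsilon$ and $f(0)>0$, for which the system has two asymptotically stable equilibria, one with $q<q_1$ and one with $q>q_2$.
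\end{proposition}

\begin{proof}
If $\varepsilon=\infty$, the hypothesis also holds for a large finite $\varepsilon$, so assume $\varepsilon<\infty$. Take $f(x)=(x+\delta)^\varepsilon$ and put $\theta=\alpha+f\circ p$ and $\chi=\mu\theta/\alpha$. The equilibria are given by $\chi(q)=K$ and $R=\mu/\alpha$. For small $\delta>0$ we have $\chi(q_1)>\chi(q_2)$. Also $\chi(0)=0$ and $\chi\to\infty$ at $q_{\max}$.

By Sard's theorem we can choose $K\in(\chi(q_2),\chi(q_1))$ so that $p$ and $\mu$ are $C^1$ near each root of $\chi=K$, with $\chi'\ne0$ there. The first root in $(0,q_1)$ and the first root in $(q_2,q_{\max})$ have $\chi'>0$. At both, the Jacobian has trace $-\theta+\alpha'R-\mu'<0$ and determinant $\theta(\mu'-\alpha'R)+\alpha\theta'R=\alpha\chi'>0$.
\end{proof}

\section{Multiple user classes and resources}\label{sec:multi}

In this section we study \eqref{eq:net} under Assumption~\ref{ass}. Let $\E$ be the set of equilibria, and let $X$ be the set of states with $R_i>0$ whenever $K_i>0$. The set $X$ is relatively open and contains $\E$. Every trajectory lies in $X$ for $t>0$, so we may assume that it starts there.

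\subsection{A Lyapunov function}

Let $H_i$ and $D_i$ be the quantities of Lemma~\ref{lem:key} for class $i$, and set
\begin{equation}\label{eq:V}
V(R,q):=\frac12\sum_{j=1}^m\gamma_j\big((Aa)_j-\mu_j(q_j)\big)^2+\sum_{i=1}^nH_i(R_i/u_i^2,u_i).
\end{equation}
This function is continuous and nonnegative on $X$, and it vanishes exactly on $\E$.

\begin{proposition}\label{prop:V}
Along every trajectory, $\dot V\le-\sum_iD_i$ almost everywhere. Every bounded trajectory converges to $\E$.
\end{proposition}

\begin{proof}
The function $V$ is locally Lipschitz in $t$. By \eqref{eq:delay} and the monotonicity of $\mu_j$, its first term has derivative
\[
\sum_j\gamma_j\dot q_j(A\dot a)_j-\sum_j\gamma_j\dot q_j\,\ddt\mu_j(q_j)\le\sum_i\dot u_i\dot a_i .
\]
Adding \eqref{eq:key} over the classes proves the inequality.

On a bounded trajectory, $\dot R_i\ge K_i-CR_i$ for some $C$, so the $\omega$-limit set is a compact subset of $X$. The function $V$ is constant on it. Along any complete solution in this set, the continuous functions $D_i$ therefore vanish, and $a$ is constant by Lemma~\ref{lem:key}. Each $q_j$ then solves a scalar equation $\dot q_j=c_j-\mu_j(q_j)$, along which $\dot q_j$ has constant sign and $|\dot q_j|$ is nonincreasing. Boundedness as $t\to-\infty$ forces $\dot q_j=0$. Hence $R_i=a_iu_i$ is constant too.
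\end{proof}

\begin{remark}\textbf{Nonlinear backlog dynamics.}
Suppose instead that $\dot R=F(a,u)$, where $F\in C^1((0,\infty)^2)$, $F_a<0$, $F_u\le0$, and $s\mapsto F(zs,s)$ has a zero $\xi(z)$ for each $z>0$. The proof of Lemma~\ref{lem:key} applies with
\[
H=-\int_\xi^u\frac{F}{s}\dx s,\qquad \Delta=\int_\xi^u|F_a|\dx s,\qquad
\Gamma=\Delta+\frac1z\int_\xi^u|F_u|\dx s,
\]
all integrands being evaluated at $(zs,s)$. So for any mixture of such classes, trajectories that stay in a compact set with all $R_i>0$ converge to the equilibria.
\end{remark}

\subsection{Large queues}

The sublevel sets of $V$ need not be bounded. To control large queues we use fluid scaling \cite{dai} and an entropy function of the kind familiar from bandwidth sharing \cite{massoulie}; see \cite{egorova} for overload in that setting.

Let $I=\{i: K_i>0,\ \phi_i^\infty<\infty\}$. Among the vectors with $a_i>0$ on $I$ and $a_i=0$ off $I$, let $a^\circ$ be the unique maximizer of the strictly concave function
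\begin{equation}\label{eq:pf}
\sum_{i\in I}\big(K_i\log a_i-\phi_i^\infty a_i\big)-\frac12\sum_j\gamma_j\big((Aa)_j-\mu_j^*\big)_+^2 .
\end{equation}
This is a proportionally fair allocation \cite{kelly} with weights $K_i$ and with penalties. Put
\[
v_j^\circ=\big((Aa^\circ)_j-\mu_j^*\big)_+,\qquad
\sigma_j=\big(\mu_j^*-(Aa^\circ)_j\big)_+,\qquad
\nu_i=\sum_jA_{ji}\gamma_jv_j^\circ .
\]
The maximizer is characterized by
\begin{equation}\label{eq:kkt}
a_i^\circ=\frac{K_i}{\phi_i^\infty+\nu_i},\qquad i=1,\dots,n.
\end{equation}

Fix a trajectory. Since $V$ is nonincreasing, $\dot q$ is bounded. Hence so are $\dot u$ and $Aa$, and therefore $a$. From
\begin{equation}\label{eq:adot}
u_i\dot a_i=K_i-(\phi_i(u_i)+\dot u_i)a_i
\end{equation}
we see that $a_i$ is also bounded away from zero for $i\in I$. For these $i$, $\dot R_i$ is bounded as well. Define
\[
L:=\sum_{i\in I}L_i+\sum_j\gamma_j\sigma_jq_j,\qquad
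L_i:=u_i\Big(a_i\log\frac{a_i}{a_i^\circ}-a_i+a_i^\circ\Big).
\]
Then $0\le L_i\le Cu_i$ for some $C$, and $L_i$ has the bounded derivative
\begin{equation}\label{eq:Li}
\dot L_i=\dot R_i\log(a_i/a_i^\circ)+(a_i^\circ-a_i)\dot u_i .
\end{equation}

Let $t_k\ge0$ and $N_k\to\infty$ be such that $|q(t_k)|/N_k$ is bounded. Let $Y$ be any of $q_j$, $u_i$, $L$, or $R_i$, $L_i$ with $i\in I$. Along a subsequence, the functions $s\mapsto Y(t_k+N_ks)/N_k$ converge locally uniformly on $\R_+$ to Lipschitz functions $\bar Y$. We call these a \emph{scaling limit}. Set $\bar a_i=\bar R_i/\bar u_i$ if $i\in I$ and $\bar u_i>0$, and $\bar a_i=a_i^\circ$ otherwise.

\begin{lemma}\label{lem:fluid}
Every scaling limit satisfies $\bar q_j'=(A\bar a)_j-\mu_j^*$ where $\bar q_j>0$, and almost everywhere
\begin{equation}\label{eq:fluid}
\bar L'\le-\sum_{i\in I}\phi_i^\infty(\bar a_i-a_i^\circ)\log\frac{\bar a_i}{a_i^\circ}-\sum_j\gamma_j(\bar q_j'-v_j^\circ)^2 .
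\end{equation}
\end{lemma}

\begin{proof}
Write $e_j=(A\bar a)_j-\mu_j^*$. Consider a compact interval on which $\bar u_i>0$. If $i\in I$, the rescaled $a_i$ and $\phi_i(u_i)$ converge uniformly there, so $\bar R_i'=K_i-\phi_i^\infty\bar a_i$. If $i\notin I$, the integral of $a_i$ over the corresponding time interval is $o(N_k)$. Indeed, either $K_i=0$ and $\int_0^\infty a_i\le R_i(0)$, or $\phi_i(u_i)\to\infty$ uniformly while $\int\phi_i(u_i)a_i=\int(K_i-\dot R_i)=O(N_k)$. Since $\bar u_i\ge A_{ji}\gamma_j\bar q_j$, it follows that $\bar q_j'=e_j$ where $\bar q_j>0$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence $\bar q_j'e_j=(\bar q_j')^2$ almost everywhere. Likewise, for $i\in I$, the derivatives of $\bar u_i$, $\bar R_i$ and $\bar L_i$ vanish almost everywhere on $\{\bar u_i=0\}$. Passing to the limit in the $q_j$-equation with the bound $a_i\ge(K_i-\dot R_i)/\phi_i^\infty$ gives
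\begin{equation}\label{eq:e}
\bar q_j'\ge\sum_{i\in I}A_{ji}\frac{K_i-\bar R_i'}{\phi_i^\infty}-\mu_j^*\ge e_j\qquad\text{a.e.},
\end{equation}
where we used $K_i/\phi_i^\infty\ge a_i^\circ$ on $\{\bar u_i=0\}$.

Formula \eqref{eq:Li} holds for the limit functions where $\bar u_i>0$. Together with $(Aa^\circ)_j+\sigma_j=\mu_j^*+v_j^\circ$, it yields almost everywhere
\[
\bar L'=\sum_{i\in I}(K_i-\phi_i^\infty\bar a_i)\log\frac{\bar a_i}{a_i^\circ}+\sum_j\gamma_j\bar q_j'(v_j^\circ-\bar q_j').
\]
By \eqref{eq:kkt}, $K_i-\phi_i^\infty\bar a_i=\phi_i^\infty(a_i^\circ-\bar a_i)+\nu_ia_i^\circ$. By $\log x\le x-1$ and \eqref{eq:e},
\[
\sum_{i\in I}\nu_ia_i^\circ\log\frac{\bar a_i}{a_i^\circ}
\le\sum_i\nu_i(\bar a_i-a_i^\circ)
=\sum_j\gamma_jv_j^\circ(e_j-v_j^\circ)
\le\sum_j\gamma_jv_j^\circ(\bar q_j'-v_j^\circ).
\]
Combining the last two displays proves \eqref{eq:fluid}.
\end{proof}

\subsection{Global behavior}

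The \emph{load condition} says that each resource can serve the demand that would still be admitted at arbitrarily long delays:
\begin{equation}\label{eq:load}
\sum_{i=1}^nA_{ji}\frac{K_i}{\phi_i^\infty}<\mu_j^*,\qquad j=1,\dots,m.
\end{equation}

\noindent\begin{boxedminipage}{\textwidth}
\begin{theorem}[Main Result]\label{thm:main}
Consider \eqref{eq:net} with the affine delays \eqref{eq:delay}, and let Assumption~\ref{ass} hold.
\begin{enumerate}[(i)]
\item If \eqref{eq:load} holds, then $\E$ is nonempty, compact, convex and globally asymptotically stable in $\R_+^{n+m}$. The admitted flows converge to a vector $a^*$ that does not depend on the initial state. If \eqref{eq:load} fails, then $\E$ is empty or unbounded.
\item Under \eqref{eq:load}, $\E$ is a single point if $\R^m$ is spanned by the columns of $A$ that belong to classes with $K_i>0$ and strictly increasing $\phi_i$.
\item For every load and initial state, $q(t)/t\to v^\circ$. Every class with $\nu_i>0$, that is, every class using an overloaded resource, satisfies $a_i(t)\to a_i^\circ$.
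\end{enumerate}
\end{theorem}
\end{boxedminipage}

\begin{proof}
\emph{Equilibria.} The function
\[
G(q)=\sum_j\gamma_j\int_0^{q_j}\mu_j(s)\dx s-\sum_iK_i\int_{d_i}^{u_i(q)}\frac{\dx s}{\phi_i(s)}
\]
is a sum of convex $C^1$ functions, and $\partial_jG=\gamma_j\big(\mu_j(q_j)-\sum_iA_{ji}K_i/\phi_i(u_i)\big)$. The equilibria are thus given by $\nabla G(q)=0$ and $a_i=K_i/\phi_i(u_i)$. Since $\partial_jG\le0$ where $q_j=0$, these $q$ are exactly the minimizers of $G$ on $\R_+^m$.

If \eqref{eq:load} fails at $j$, then $\partial_jG\le0$ everywhere, and the set of minimizers is empty or unbounded. If \eqref{eq:load} holds, then $\partial_jG>0$ for large $q_j$, uniformly in the other coordinates. The minimizers then form a nonempty compact convex set. On a segment of minimizers every convex summand of $G$ is affine, so $K_i/\phi_i(u_i)$ has a constant value $a_i^*$. Hence $R_i=a_i^*u_i(q)$ on $\E$, and $\E$ is compact and convex. For the classes in (ii), $a_i^*$ determines $u_i$, and these $u_i$ determine $q$. This proves (ii).

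\emph{Stability.} Assume \eqref{eq:load}. The vector $(K_i/\phi_i^\infty)_i$ solves \eqref{eq:kkt} with $v^\circ=0$, so all $\sigma_j>0$. Along a trajectory we therefore have $c|q|\le L\le C(1+|q|)$ with $c>0$.

Suppose that $q$ is unbounded, and let $T_k$ be the first time at which $L=k$. As $L$ is Lipschitz, $T_k\ge\delta k$ for some $\delta>0$ and all large $k$. A scaling limit with $N_k=k$ and $t_k=T_k-\delta k$ satisfies $\bar L\le\bar L(\delta)=1$ on $[0,\delta]$. Some $\bar q_j$ is positive near $\delta$. There the right side of \eqref{eq:fluid} is strictly negative: if its first sum vanishes, then $\bar a=a^\circ$ and $\bar q_j'=-\sigma_j\neq0$. So $\bar L$ is strictly decreasing near $\delta$, a contradiction.

Thus $q$ and $R_i=a_iu_i$ are bounded, and Proposition~\ref{prop:V} gives convergence to $\E$. The compact set $\E$ is stable because it is the zero set of the continuous, nonnegative and nonincreasing function $V$. This proves (i).

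\emph{Overload.} Take $t_k=0$ and any $N_k\to\infty$. Every scaling limit has $\bar L(0)=0$ and $\bar L\ge0$. By \eqref{eq:fluid}, $\bar L\equiv0$ and $\bar q(s)=sv^\circ$. Hence $q(t)/t\to v^\circ$ and $u_i(t)/t\to\nu_i$.

Let $\nu_i>0$. If $i\in I$, then $\bar L_i(1)=0$ gives $\bar a_i(1)=a_i^\circ$, so $a_i(t)\to a_i^\circ$. If $K_i=0$, then $R_i$ is bounded and $a_i\to0$. If $\phi_i^\infty=\infty$, the coefficient $\phi_i(u_i)+\dot u_i$ in \eqref{eq:adot} tends to infinity and $\int^\infty\dx t/u_i=\infty$, so again $a_i\to0$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Consider \eqref{eq:one} with $\alpha(q)=1/(d+\gamma q)$ and \eqref{eq:mu}. Let $p\geq0$ be continuous, piecewise $C^1$, and nondecreasing on $[0,q_c]$. For $\varepsilon\in(0,\infty]$ the following are equivalent.
\begin{enumerate}[(a)]
\item The function $(d+\gamma q)^{1/\varepsilon}p(q)$ is nondecreasing.
\item The equilibria form a connected, globally asymptotically stable set for every population of elasticity at most $\varepsilon$ in which each class with $K_i>0$ has $f_i(0)>0$.
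\end{enumerate}
\end{corollary}

\begin{proof}
If $f_i(0)>0$ then $\phi_i^\infty=\infty$, so the populations in (b) satisfy \eqref{eq:load}. Hence (a) implies (b) by Lemma~\ref{lem:elastic} and Theorem~\ref{thm:main}. If (a) fails, it fails on $[q_c,\infty)$, and Proposition~\ref{prop:trap} gives a population with two isolated equilibria.
\end{proof}

\section{Interpretation of the main result}\label{sec:interp}

Consider one resource with $\alpha(q)=1/(d+\gamma q)$. Classes $1,\dots,n-1$, where $n\ge2$, have $K_i>0$ and concave $f_i\not\equiv0$. Class $n$ is insensitive and arrives at a bounded rate $K_U(t)$. Let the price rise to a peak at $q_m$ and then fall at the critical rate for $\varepsilon=1$:
\begin{equation}\label{eq:price}
p(q)=\min\Big\{\beta q,\ \frac{\bar p}{d+\gamma q}\Big\},\qquad \bar p=\beta q_m(d+\gamma q_m),\qquad \beta,q_m>0.
\end{equation}

\begin{corollary}\label{cor:fair}
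\begin{enumerate}[(i)]
\item Suppose that, without insensitive arrivals, the ordinary surge price $\beta q$ has an equilibrium $x^s$ with $q^s<q_m$. If $K_U(t)=0$ for all large $t$, then every trajectory under \eqref{eq:price} converges to $x^s$.
\item Suppose that $K_U>\mu^*$ is constant and that all $f_i(0)=0$. Then the price tends to zero, and there is a $\nu>0$ such that
\[
\frac{a_i(t)}{K_i}\to\frac1{1+\nu+\bar pf_i'(0)}\quad(i<n),\qquad \frac{a_n(t)}{K_U}\to\frac1{1+\nu}.
\]
If \eqref{eq:price} is replaced by a price for which $(d+\gamma q)p(q)$ is nondecreasing and unbounded, such as $\beta q$, then $a_i(t)\to0$ for all $i<n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:elastic} applies with $\varepsilon=1$. In (i), the function $\sum_{i<n}K_i/\phi_i-\mu$ is nonincreasing in $q$, is strictly decreasing on $[0,q_m]$, and vanishes at $q^s$. So after the burst \eqref{eq:load} holds and $\E=\{x^s\}$.

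In (ii), $v^\circ>0$, since otherwise \eqref{eq:kkt} would give $a_n^\circ=K_U>\mu^*$. For \eqref{eq:price} we have $\phi_i^\infty=1+\bar pf_i'(0)$. For the other prices, $f_i(x)\ge f_i(1)\min\{x,1\}$ gives $\phi_i^\infty=\infty$ for $i<n$. Now apply Theorem~\ref{thm:main}(iii).
\end{proof}

Under these hypotheses, the price \eqref{eq:price} meets both aims of \cite{king}. Every class keeps a positive share of admissions during an inelastic overload, however long it lasts. Afterwards the system returns to the ordinary surge equilibrium, with no admission cap and no detection of the end of the burst.

\section{Finite service queues}\label{sec:finite}

An affine delay puts no hard bound on the service queue. We now treat a family of admission rates that includes the linear rate $c(q_{\max}-q)$, which does impose a bound, and the exponential rate $ce^{-\kappa q}$. The result covers nondecreasing prices and arbitrary elasticities. The proof uses a history functional in the spirit of Levin \cite{levin}, in which each waiting user carries an energy that depends on the queue length at arrival.

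\begin{theorem}\label{thm:finite}
Consider \eqref{eq:one}, with $f_i$ and $\mu$ as in Section~\ref{sec:model} and with $p\geq0$ locally Lipschitz and nondecreasing. Let $\alpha\in C^2([0,q_{\max}))$ satisfy
\[
\alpha>0,\qquad\alpha'<0,\qquad|\alpha\alpha''|\le(\alpha')^2,\qquad \alpha(q)\to0\ \text{ as } q\to q_{\max}\le\infty .
\]
Put $\theta_i=\alpha+f_i\circ p$, $\rho_i=\alpha/\theta_i$ and $g=\sum_iK_i\rho_i-\mu$, and assume the load condition $g(\hat q)<0$ for some $\hat q<q_{\max}$. Then every trajectory starting in $\R_+^n\times[0,q_{\max})$ converges to the set of equilibria. This set is a single point if some class has $K_i>0$ and $f_i(p(q))>0$ for all $q>0$.
\end{theorem}

\begin{proof}
Equilibria correspond to zeros of $g$. Each $\rho_i$ is nonincreasing, and $g$ is strictly decreasing under the last hypothesis. So it remains to prove convergence.

\emph{Boundedness.} Let $W=\max\{q,\hat q\}+\sum_i\rho_i(\hat q)R_i$. Where $q>\hat q$ we have $\alpha\le\rho_i(\hat q)\theta_i$, so $\dot W\le g(\hat q)<0$. At almost all other times, $\dot W\le\sum_iK_i-\alpha(\hat q)(W-\hat q)$. Hence $R$ and $q$ are bounded. If $q_{\max}<\infty$, then $\dot q<0$ near $q_{\max}$, since $\mu(\hat q)>0$. So $q$ stays in a compact subset of $[0,q_{\max})$, on which $\alpha\ge c>0$.

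\emph{An inequality for $\alpha$.} For two queue lengths $x$ and $q$, let $\delta=\alpha(x)-\alpha(q)$. We claim that
\begin{equation}\label{eq:B}
B(x,q):=\int_x^q\alpha(y)\big(\alpha(x)-\alpha(y)\big)\dx y\ \ge\ \frac{\alpha(q)\,\delta^2}{4|\alpha'(q)|}.
\end{equation}
The substitution $\alpha(y)=(1-\lambda)\alpha(x)+\lambda\alpha(q)$ gives $B=\delta^2\int_0^1\lambda\,\alpha(y)/|\alpha'(y)|\dx\lambda$. By hypothesis, both $\alpha/|\alpha'|$ and $\alpha|\alpha'|$ are nonincreasing. We use the first fact if $x<q$, and the second, together with $\alpha(y)\ge\lambda\alpha(q)$, if $x>q$. In both cases $\alpha(y)/|\alpha'(y)|\ge\lambda^2\alpha(q)/|\alpha'(q)|$, and \eqref{eq:B} follows.

\emph{The functional.} Write $v=\dot q$ and $w_i=\dot R_i$. Since $\alpha R_i=\rho_i(K_i-w_i)$, we have $\sum_iw_i=g-v+\sum_i(1-\rho_i)w_i$. Differentiating $v=\alpha\sum_iR_i-\mu$ therefore gives, almost everywhere,
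\begin{equation}\label{eq:kin}
v\dot v\le\alpha gv-\alpha v^2+\sum_i\big[\alpha(1-\rho_i)w_iv-|\alpha'|R_iv^2\big].
\end{equation}
Let $r_i(t,s)=K_i\exp\big(-\int_s^t\theta_i(q(\tau))\dx\tau\big)$ be the density of users who arrived at time $s$ and are still waiting at time $t$. Variation of constants and $\partial_sr_i=\theta_i(q(s))r_i$ give
\begin{equation}\label{eq:hist}
R_i=\int_0^tr_i\dx s+O(e^{-ct}),\qquad
w_i=\int_0^t\big(\theta_i(q(s))-\theta_i(q(t))\big)r_i\dx s+O(e^{-ct}).
\end{equation}
Define
\begin{align*}
Q_i(x,q)&=\int_x^q\alpha(y)(1-\rho_i(y))\big(f_i(p(y))-f_i(p(x))\big)\dx y+\tfrac12B(x,q),\\
J(t)&=\tfrac12v^2-\int_0^{q(t)}\alpha g\dx y+\sum_i\int_0^tr_i(t,s)\,Q_i(q(s),q(t))\dx s .
\end{align*}
Since $f_i\circ p$ is nondecreasing, $Q_i\ge B/2\ge0$, so $J$ is bounded below. Also $Q_i(q,q)=0$. By \eqref{eq:kin} and \eqref{eq:hist},
\[
\dot J\le-\alpha v^2+\sum_i\int_0^tr_i\Big[\big(\tfrac32-\rho_i\big)\alpha\delta v-|\alpha'|v^2-\theta_iQ_i\Big]\dx s+O(e^{-ct}),
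\]
where $x=q(s)$ in $\delta$ and $Q_i$, and $\alpha,\alpha',\rho_i,\theta_i$ are evaluated at $q(t)$. Maximizing over $v$ and using \eqref{eq:B}, we bound the bracket by
\[
\frac{\alpha^2\delta^2}{4|\alpha'|}\Big[\big(\tfrac32-\rho_i\big)^2-\frac1{2\rho_i}\Big]\le0,
\]
because $\rho(\tfrac32-\rho)^2\le\tfrac12$ on $[0,1]$.

It follows that $\int_0^\infty v^2\dx t<\infty$. As $v$ is Lipschitz, $v\to0$. Then $\dot w_i=-\theta_iw_i+O(|v|)$ gives $w_i\to0$. Every limit point of the trajectory is therefore an equilibrium.
\end{proof}

For the service rate \eqref{eq:mu} and piecewise $C^1$ prices, Proposition~\ref{prop:trap} with $\varepsilon=\infty$ shows that monotonicity of $p$ beyond $q_c$ cannot be dropped if every such population is to converge to a single equilibrium.

\section{Conclusions}

With affine admission delays, an operator needs only a bound on the price elasticity and the load condition to guarantee recovery. The number of classes, their individual sensitivities, the gains and the network topology impose no further restriction. The fastest safe decay of the price is $u^{-1/\varepsilon}$. For concave sensitivities that vanish at zero price, the decay $1/u$ also preserves access for every class in permanent overload.

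We have not determined whether Assumption~\ref{ass} suffices for an arbitrary decreasing admission rate. Our theorems also do not cover the combination of a tent-shaped price and an admission cap studied in \cite{king}, or feedback delays.

\begin{thebibliography}{99}\small

\bibitem{king} C. King, F. R. Wirth, H. Hamedmoghadam, C. G. Cassandras and R. Shorten. Dynamic access pricing control for fair and stable resource sharing. arXiv:2507.17939.

\bibitem{budzisz} \L. Budzisz, R. Stanojevi\'c, A. Schlote, F. Baker and R. Shorten. On the fair coexistence of loss- and delay-based TCP. \emph{IEEE/ACM Trans. Networking} 19, 2011.

\bibitem{chen} Y. Chen, A. Li, C. G. Cassandras, H. Hamedmoghadam, F. Wirth and R. Shorten. Robust dynamic pricing and admission control with fairness guarantees. arXiv:2603.17764.

\bibitem{fox} M. J. Fox and J. S. Shamma. Population games, stable games, and passivity. \emph{Games} 4, 2013.

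\bibitem{arcak} M. Arcak and N. C. Martins. Dissipativity tools for convergence to Nash equilibria in population games. arXiv:2005.03797.

\bibitem{kelly} F. P. Kelly, A. K. Maulloo and D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{J. Oper. Res. Soc.} 49, 1998.

\bibitem{wen} J. T. Wen and M. Arcak. A unifying passivity framework for network flow control. \emph{IEEE Trans. Automatic Control} 49, 2004.

\bibitem{mo} J. Mo and J. Walrand. Fair end-to-end window-based congestion control. \emph{IEEE/ACM Trans. Networking} 8, 2000.

\bibitem{wang} J. Wang, D. X. Wei and S. H. Low. Modelling and stability of FAST TCP. \emph{Proc. IEEE INFOCOM}, 2005.

\bibitem{dai} J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.} 5, 1995.

\bibitem{massoulie} L. Massouli\'e. Structural properties of proportional fairness: stability and insensitivity. \emph{Ann. Appl. Probab.} 17, 2007.

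\bibitem{egorova} R. Egorova, S. Borst and B. Zwart. Bandwidth-sharing networks in overload. \emph{Performance Evaluation} 64, 2007.

\bibitem{levin} J. J. Levin. The asymptotic behavior of the solution of a Volterra equation. \emph{Proc. Amer. Math. Soc.} 14, 1963.

\end{thebibliography}

\end{document}
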